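# Minimum Thrust Slew for Docking Under Approach-Corridor and Plume Constraints

Claude

*Autonomous unpublished manuscript*

**In final approach, a chaser must stay inside a cone of half-angle α about the docking axis and keep its thrust at least an angle θ away from that axis. This paper determines how far the thrust direction must turn when α < θ < 90 deg. The chaser has a single bounded thrust vector, and the apex of the cone is in free fall in a smooth gravity field. Every maneuver that docks at zero relative speed is shown to turn its thrust through an infinite angle. If the usual relaxed problem is strictly feasible, the least total turn for a terminal error ε is 2β log₂ ln(1/ε) + O(1), where cos β = cos θ/cos α. The least number of constant burns is then 2 log₂ ln(1/ε) + O(1). A limit ω on the turn rate changes the law. For a braking phase of fixed duration D, the least ratio of terminal error to starting range is exp[−(λ + o(1))ωD] as ω → ∞. The constant λ is explicit and is attained by conical spirals. If thrust toward the port is allowed, this exponent is determined only within a factor sin θ/sin α.**

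## I. Introduction

FINAL approach to a docking port is governed by two cones with a common axis. The approach corridor, of half-angle $\alpha$, must contain the chaser. The plume cone, of half-angle $\theta$, must not contain its thrust. Lu and Liu [1] combine both constraints with zero relative position and velocity at the final time, and compute trajectories from a conic relaxation. The case of interest is $\theta>\alpha$, because this is the condition under which the plume centerline misses the port from every point of the corridor.

In this case the two constraints conflict. To stop at the apex, the chaser needs a net braking impulse that points into the corridor, and no permitted thrust direction does so. It must combine several directions, and the room for the resulting lateral motion shrinks to zero. This paper asks how much the thrust direction has to turn. The total turn is called the slew. For a vehicle that points its engine by rotating, it is a lower bound on the attitude motion.

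Earlier work on these constraints is mainly computational. The relaxation in [1] follows the lossless convexification of powered landing [2]. Liu and Lu [3] add bounds on the rate of change of the thrust vector, and Malyuta et al. [4,5] treat plume and corridor constraints by sequential convex programming. The closest structural result is that of Leparoux et al. [6], who study landing with glide-slope and pointing constraints and bound the number of boundary contacts in a particular case. In landing, however, thrust along the axis is permitted, and the conflict does not arise.

Infinitely many switchings are familiar from the Fuller phenomenon [7], where optimality causes them. Caponigro et al. [8] show that, under local controllability assumptions, they can be removed at arbitrarily small cost. Kawski [9] gives a system whose local controllability requires an increasing number of switchings, and Ivanov [10] gives differential inclusions in which all trajectories from certain points chatter. The docking problem turns out to be of the last kind, because feasibility alone forces the oscillation. Neither this fact nor the sharp laws obtained here appear to have been reported.

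Section III shows that a turn of less than $2\beta$ can at best square the closing speed, up to a constant factor. This gives doubly logarithmic lower bounds on the slew and the number of burns. Section IV derives an exponential bound under a rate limit. Section V constructs maneuvers that attain these bounds, with the rate bound attained in its braking form. Gravity is not linearized, the mass varies, and the docking axis may rotate. No equivalence between the original and relaxed problems is assumed.

## II. Problem Formulation

Let $\rho$ be the position of the chaser relative to the apex, in inertial axes and dimensionless units. Let $\tau=T/m$ be the thrust acceleration. During the final approach $0\le t\le t_f$,

$$\ddot\rho=g(t,\rho)+\tau \tag{1}$$

where $g$ is the difference between the gravitational accelerations at the chaser and at the apex. The initial state is given, with position $\rho_0\neq0$. The docking axis is the unit vector $n(t)=Q(t)n_0$, where $Q$ is the attitude matrix of the target. The corridor, plume, and thrust constraints of [1], together with a finite propellant budget $\bar J$, are

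$$\|\rho\|\cos\alpha\le n^T\rho \tag{2}$$

$$n^T\tau\le\|\tau\|\cos\theta \tag{3}$$

$$\|\tau(t)\|\le a_0e^{J(t)/v_{\rm ex}},\qquad J(t)=\int_0^t\|\tau\|\,\mathrm dt\le\bar J \tag{4}$$

where $a_0=T_{\max}/m(0)$ and $v_{\rm ex}$ is the exhaust velocity. A measurable control satisfying Eqs. (1)–(4) is an *admissible maneuver*. Its *terminal error* is $\|\rho(t_f)\|+\|\dot\rho(t_f)\|$. It *docks exactly* if this error is zero.

*Assumption 1:* The angles satisfy $0<\alpha<\theta<\pi/2$. The function $g$ is of class $C^2$, is Lipschitz in $\rho$ with a constant $L>0$, and satisfies $g(t,0)=0$. The matrix $Q$ is of class $C^3$, with $\|\dot Q\|\le\Omega$.

This covers any target orbit in an inverse-square field with harmonics, once the field is smoothed inside the planet. It excludes a nonzero relative acceleration at the apex, such as differential drag.

A *direction history* is a unit vector function $u(t)$ with $\tau=\|\tau\|u$ almost everywhere. It may cross the plume cone while the engine is off. The following terms are used.

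1) The *slew* $S$ is the total variation of $u$, measured in angle.

2) The *slew rate* is at most $\omega$ if $u$ is Lipschitz with constant $\omega$.

3) A *burn* is an interval on which $T$ or $\tau$ is a constant nonzero vector. For a maneuver made of burns and coasts, $N$ is the number of burns.

4) A maneuver is *braking* on an interval if $n^T\tau\ge0$ there.

The relaxed problem of [1] replaces $\|\tau\|$ in Eqs. (3) and (4) by a slack variable $\sigma\ge\|\tau\|$. The constructions, but not the lower bounds, require this problem to be strictly feasible in the following sense.

*Assumption 2:* The point $\rho_0$ is interior to the corridor. For some $t_a<t_f$, the relaxed problem has a trajectory that docks exactly at $t_a$, with $a_0$ and $\bar J$ replaced by smaller numbers.

The relaxed optimal cost $J^*$ is nonincreasing in $a_0$ and in $t_f$, since the chaser can wait at the apex. It therefore has only countably many discontinuities on each ray in the $(a_0,t_f)$ plane. Hence, for almost every pair $(a_0,t_f)$, the second part of Assumption 2 holds for every $\bar J>J^*$. The budget may thus be arbitrarily close to the relaxed optimum.

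The results involve the constants

$$\beta=\arccos\frac{\cos\theta}{\cos\alpha},\qquad k=\frac{\tan\alpha}{\tan\theta},\qquad \lambda_\psi=\frac1{\sin\psi}\sqrt{\frac{k}{1-k}} \tag{5}$$

On the unit sphere, $2\beta$ is the length of a chord of the plume circle that is tangent to the corridor circle.

The proofs in Secs. III–V regard all quantities as functions of the time to go $s=t_f-t$, and a prime denotes $\mathrm d/\mathrm ds$. Equation (1) keeps its form. The letter $C$ denotes constants that depend on the problem data but not on the maneuver, $\varepsilon$, or $\omega$. By Eq. (4) and Gronwall's inequality, $\tau$, $\rho$, $\rho'$, and $\rho''$ are uniformly bounded over all admissible maneuvers.

## III. Lower Bounds on Slew and Number of Burns

Consider an admissible maneuver with terminal error at most $\varepsilon\in(0,1/3]$. Define

$$M(s)=\varepsilon+\max_{[0,s]}\|\rho\|,\qquad V(s)=\varepsilon+\max_{[0,s]}\left(\|\rho\|+\|\rho'\|\right)$$

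The argument of Landau's inequality [11] gives

$$V(s)\le C\sqrt{M(s)} \tag{6}$$

To see this, let $\|\rho''\|\le A$ and $h=2\sqrt{M(s)/A}$. If $s\ge h$, Taylor's formula on $[s-h,s]$ gives $\|\rho'(s)\|\le2M/h+Ah/2=2\sqrt{AM}$. Otherwise, $\|\rho'(s)\|\le\varepsilon+Ah=\varepsilon+2\sqrt{AM}$. Since $M$ is bounded and nondecreasing, Eq. (6) follows.

The next lemma works in the opposite direction, bounding range by speed as long as the thrust has turned through less than $2\beta$. Put

$$c_0=\frac{\cos\alpha\,(1-\cos\beta)}{\beta},\qquad \Gamma=\frac{\Omega(1+\sec\beta)+Lt_f}{c_0}$$

*Lemma 1:* Let Assumption 1 hold. Suppose that a direction history has slew $2\phi$ on an open interval $(s_1,s_2)$ of length $d$, and that $\phi+\Gamma d\le\beta-\delta$ with $\delta>0$. Then there is a constant vector $\ell$ with $\|\ell\|\le2$ such that, on this interval,

$$\ell^T\tau\le0,\qquad \ell^T\rho\ge c_0\delta\|\rho\| \tag{7}$$

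Moreover, $M(s_2)\le CV(s_1)/\delta$.

*Proof:* Bridge the jumps of $u$ by great-circle arcs, and let $p$ be the midpoint of the resulting curve. Then $p^Tu\ge\cos\phi$ on the interval. Set

$$\ell=n(s_1)-\mu p,\qquad \mu=\frac{\cos\theta+\Omega d}{\cos\phi}$$

Since $\|n-n(s_1)\|\le\Omega d$, Eq. (3) gives $\ell^T\tau\le0$, and Eq. (2) gives $\ell^T\rho\ge(\cos\alpha-\Omega d-\mu)\|\rho\|$. By concavity of the cosine on $[0,\beta]$,

$$\cos\alpha-\frac{\cos\theta}{\cos\phi}\ge\cos\alpha\,(\cos\phi-\cos\beta)\ge c_0(\beta-\phi)$$

It follows that $\cos\alpha-\Omega d-\mu\ge c_0\delta+Ld^2$. This proves Eq. (7) and shows that $\mu<1$, so that $\|\ell\|\le2$.

Let $P$ be the maximum of $\|\rho\|$ on $[s_1,s_2]$. Integrating $(\ell^T\rho)''\le2LP$ twice yields

$$(c_0\delta+Ld^2)P\le2\|\rho(s_1)\|+2d\|\rho'(s_1)\|+Ld^2P$$

which proves the last claim. ∎

*Lemma 2:* Let Assumption 1 hold. If an interval $[s_1,s_2]$ of length at most $\beta/(2\Gamma)$ consists of coasts and at most two burns, then $V(s_2)\le C\sqrt{V(s_1)}$.

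*Proof:* Write $V_1=V(s_1)$. On a subinterval with at most one burn, $u$ can be taken constant, and Lemma 1 applies with $\phi=0$ and $\delta=\beta/2$. Together with Eq. (6), this settles the case of at most one burn.

Otherwise, let $[s_b,s_b+h]$ be the second burn. Lemma 1 on $(s_1,s_b)$, Eq. (6), and Lemma 1 on $(s_b,s_2)$ give in turn

$$M(s_b)\le CV_1,\qquad V(s_b)\le C\sqrt{V_1},\qquad M(s_2)\le C\sqrt{V_1}$$

Let $u$ be the direction of the second burn and $a$ the least value of $\|\tau\|$ on it. Take $\ell$ from Lemma 1 on $(s_b,s_2)$, and put $c=c_0\beta/2$. By Eq. (7), $(\ell-cu)^T\rho\ge0$ and $(\ell-cu)^T\tau\le-ca$ during the burn. Two integrations over the burn give

$$ah^2\le C\left(V_1+h\sqrt{V_1}\right)$$

Since $a$ is bounded, multiplication by $a$ gives $(ah)^2\le C(V_1+ah\sqrt{V_1})$. Hence $ah\le C\sqrt{V_1}$. The mass changes by a bounded factor, so the impulse of the burn is at most $Cah$. Therefore $\|\rho'\|\le C\sqrt{V_1}$ on $[s_b,s_2]$. ∎

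*Proposition 1:* Under Assumption 1, every admissible maneuver with terminal error at most $\varepsilon\in(0,1/3]$ satisfies

$$S\ge2\beta\log_2\ln(1/\varepsilon)-C \tag{8}$$

If it consists of burns and coasts, then also

$$N\ge2\log_2\ln(1/\varepsilon)-C \tag{9}$$

In particular, every exact docking has infinite slew.

*Proof:* Assume $S<\infty$. Let $\Theta(s)$ be the slew on $[0,s]$ plus $2\Gamma s$. Put $\delta_j=2^{-j}\beta$, and let $K$ be the least integer with $\sum_{j=1}^K2(\beta-\delta_j)\ge\Theta(t_f)$. Then $K\le S/(2\beta)+C$.

Define levels $l_0=0$ and $l_i=l_{i-1}+2(\beta-\delta_{K+1-i})$, and times $s_i=\sup\{s:\Theta(s)\le l_i\}$. Thus $s_0=0$, $s_K=t_f$, and $l_{i-1}<\Theta\le l_i$ on $(s_{i-1},s_i)$. Lemma 1 and Eq. (6) give

$$M(s_i)\le\frac{C}{\delta_{K+1-i}}\sqrt{M(s_{i-1})}$$

Iterating this inequality yields

$$\ln\|\rho_0\|\le\ln M(t_f)\le2^{-K}\ln(2\varepsilon)+\sum_{j=1}^K2^{1-j}\ln(C/\delta_j)$$

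The sum is bounded independently of $K$. Thus $\ln(1/\varepsilon)\le C2^K$, which proves Eq. (8).

For Eq. (9), cut $[0,t_f]$ after every second burn and at the multiples of $\beta/(2\Gamma)$. There are at most $N/2+C$ pieces, and Lemma 2 is iterated in the same way. Finally, an exact docking satisfies Eq. (8) for every $\varepsilon\in(0,1/3]$. ∎

## IV. Lower Bound Under a Slew-Rate Limit

Proposition 1 already rules out exact docking at any finite slew rate. A much stronger bound holds, because the chaser drifts sideways while the thrust is being turned. Its core is the following lemma, in which $X$ is an upper bound on the axial distance and $y\in R^2$ is a scaled lateral position.

*Lemma 3:* Let $k$ be any number in $(0,1)$. Suppose that on $[0,d]$

$$X''=b,\qquad y''=bU,\qquad \|y\|\le kX$$

Here $b\ge0$ is bounded and measurable, $U$ is Lipschitz with $\|U\|\le1$, and $\|U\|=1$ almost everywhere on the set where $b>0$. Suppose also that $X'(0)>0$ and $\|y'(0)\|\le kX'(0)$. Then, with $\hat d=d+X(0)/[(1-k)X'(0)]$,

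$$X(d)\le X(0)+\frac{2(1+k)}{1-k}\,X'(0)\,\hat d\,\exp\sqrt{\frac{k\hat d}{1-k}\int_0^d\|U'\|^2\,\mathrm ds} \tag{10}$$

*Proof:* The function $X'-\|y'\|$ is nondecreasing, so $\Delta=X'^2-\|y'\|^2>0$. Define

$$\Sigma=\frac{\|y'\|}{\sqrt\Delta},\qquad F=\frac{kXX'-y^Ty'}{\Delta},\qquad B=X'-U^Ty'-\frac{\|y'\|^2}{2X'}\left(1-\|U\|^2\right)$$

The function $F$ will bound the mean square of $\Sigma$, and $\Sigma$ will bound the growth rate of $B$.

From $\|y\|\le kX$, we have $0\le F\le kX/(X'-\|y'\|)$. In particular, $F(0)\le k(\hat d-d)$. Differentiation gives

$$F'=k-(1-k)\Sigma^2-\frac{b}{\Delta^2}\left(kX\gamma_0-y^T\gamma\right) \tag{11}$$

where $h=X'-U^Ty'$, $\gamma_0=2hX'-\Delta$, and $\gamma=2hy'-\Delta U$. When $\|U\|=1$,

$$\gamma_0=\|X'U-y'\|^2\ge0,\qquad \gamma_0^2-\|\gamma\|^2=4h^2\Delta-4h\Delta\,(X'-U^Ty')=0$$

Thus $kX\gamma_0-y^T\gamma\ge0$ wherever $b>0$. Integrating Eq. (11) and using $F(d)\ge0$ gives

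$$\int_0^d\Sigma^2\,\mathrm ds\le\frac{k\hat d}{1-k} \tag{12}$$

Next, put $\zeta=y'/X'$, $z=\|\zeta\|$, and $w=(1-2U^T\zeta+z^2\|U\|^2)^{1/2}$. Then

$$B=\tfrac12X'(1-z^2+w^2),\qquad \|\partial B/\partial U\|=X'\|z^2U-\zeta\|=X'zw$$

Consequently, $B\ge X'/[2(1+\Sigma^2)]$ and

$$\frac{\|\partial B/\partial U\|}{B}=\frac{2zw}{1-z^2+w^2}\le\frac z{\sqrt{1-z^2}}=\Sigma$$

The contribution of $X''$ and $y''$ to $B'$ is a multiple of $b(1-\|U\|^2)$, which vanishes. Hence $(\ln B)'\le\Sigma\|U'\|$. Since $B(0)\le(1+k)X'(0)$,

$$X'(s)\le2(1+k)X'(0)\left[1+\Sigma^2(s)\right]\exp\int_0^d\Sigma\|U'\|\,\mathrm ds$$

Bound the exponent by the Cauchy–Schwarz inequality and Eq. (12). Then integrate over $[0,d]$, using $\int_0^d(1+\Sigma^2)\,\mathrm ds\le\hat d/(1-k)$. This gives Eq. (10). ∎

The sign of the last term in Eq. (11) is a form of the classical fact that inversion reverses the order of positive definite $2\times2$ matrices.

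*Proposition 2:* Let Assumption 1 hold. Fix $t_1\in[0,t_f)$ and $\eta>0$, and put $D=t_f-t_1$. There is a constant $c>0$, independent of $\omega$, with the following property. Every admissible maneuver with range $R$ at time $t_1$, slew rate at most $\omega$ on $[t_1,t_f]$, and terminal error at most $\varepsilon$ satisfies

$$\varepsilon\ge cR\,e^{-(\lambda+\eta)\omega D} \tag{13}$$

Here $\lambda=\lambda_\theta$ if the maneuver is braking on $[t_1,t_f]$, and $\lambda=\lambda_\alpha$ in general.

*Proof:* It suffices to consider $\varepsilon>0$. Take a window of small length $d$, and measure $s$ from its beginning. Freeze the axis $n$ at its value there. About this axis, Eqs. (2) and (3) hold with the angles $\alpha_d=\alpha+\Omega d$ and $\theta_d=\theta-\Omega d$.

Write $\tau=\tau_1+\tau_2$, where $\tau_2$ equals $\tau$ when $u$ is within $\alpha_d$ of $-n$ and is zero otherwise. Where $\tau_1\ne0$, the component $u_\perp$ of $u$ normal to $n$ satisfies $\|u_\perp\|\ge\sin\psi$. Here $\psi=\alpha_d$ in general, and $\psi=\theta_d$ for a braking maneuver.

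Let $\rho_1=xn+y\tan\theta_d$, with $y\perp n$, solve $\rho_1''=\tau_1$ with the initial data of $\rho$. Put $W=\varepsilon+\|\rho\|+\|\rho'\|$, and define $X$ by

$$X''=\|y''\|,\qquad X(0)=W(0),\qquad X'(0)=W(0)/d^2$$

The plume constraint gives $x''\le X''$, and so $x\le X$. Let $U$ be the nearest point of the unit disk to $u_\perp/\sin\psi$. Then $y''=X''U$, $\|U\|=1$ where $X''>0$, and $\|U'\|\le\omega/\sin\psi$.

Let $\rho_2$ and $G$ be the double integrals of $-\tau_2$ and $g$ with zero initial data. Then $\rho_1=\rho+\rho_2-G$. Both $\rho$ and $\rho_2$ lie in the convex cone of half-angle $\alpha_d$, so

$$\cos\alpha_d\,(\|\rho\|+\|\rho_2\|)\le n^T(\rho+\rho_2)\le X+\|G\|$$

Also, $\|G(s)\|\le Ld^2\max_{[0,s]}\|\rho\|$, and $X$ is increasing. For small $d$, it follows that $\|\rho\|+\|\rho_2\|\le CX$ and $\|G\|\le Cd^2X$. Since $\rho+\rho_2$ lies in the same cone,

$$\|y\|\tan\theta_d\le(X+\|G\|)\tan\alpha_d+\|G\|$$

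Lemma 3 therefore applies with $k+O(d)$ in place of $k$ and with $\hat d=d+O(d^2)$. It gives

$$X(d)\le C_dW(0)\,e^{(\lambda+O(d))\omega d} \tag{14}$$

where $C_d$ depends on $d$ but not on $\omega$.

The functions $X$ and $n^T\rho_2$ are nonnegative and convex. Their derivatives at $d-d^2$ are thus at most $CX(d)/d^2$. These derivatives dominate fixed positive multiples of the integrals of $\|\tau_1\|$ and $\|\tau_2\|$ over $[0,d-d^2]$. Hence both $W(d-d^2)$ and $\|\rho(d)\|$ obey the bound in Eq. (14), with a larger $C_d$.

Choose $d$ small and such that $D=(j-1)(d-d^2)+d$ for an integer $j$. Apply the estimate to $j$ windows spaced $d-d^2$ apart, beginning at contact, where $W\le2\varepsilon$. Since $jd\le D/(1-d)$, Eq. (13) follows. ∎

The constant is explicit when $g=0$ and the axis is fixed. Suppose that a braking maneuver starts at axial distance $x_1$ and reaches the apex a time $D$ later with speed $v_f$. Lemma 3, applied on the whole interval with $X(0)=0$ and $X'(0)\downarrow v_f$, gives

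$$v_f\ge\frac{\sin(\theta-\alpha)}{2\sin(\theta+\alpha)}\;\frac{x_1}{D}\;e^{-\lambda_\theta\omega D} \tag{15}$$

This bound does not depend on the thrust limit. It remains true when $\omega$ is the root-mean-square slew rate.

## V. Maneuvers That Attain the Bounds

Each maneuver below is built backward from the apex and then joined to the initial state. Let $q=Q^T\rho$ be the position in target axes, and let $\mathcal K$ be the cone of half-angle $\alpha$ about $n_0$.

*Lemma 4:* Let Assumptions 1 and 2 hold, and fix $t_1\in[t_a,t_f)$. There are $r>0$ and $J_1<\bar J$ with the following property. Let $q_1$ and $w_1$ be interior points of $\mathcal K$ of norm at most $r$. Then there are $N_0$, $t_c>0$, and a neighborhood of $(q_1,w_1)$ in which every value of $(q,q')$ is reached at time $t_1$ by a maneuver admissible on $[0,t_1]$. This maneuver has $J(t_1)\le J_1$ and consists of at most $N_0$ burns, each followed by a coast of length at least $t_c$.

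See the Appendix for the proof.

### A. Cascade of Burn Pairs

The first maneuver fires in turn near the two ends of a chord of length $2\beta$. Each pair of burns, with the coast after it, roughly squares the closing speed.

*Proposition 3:* Under Assumptions 1 and 2, for every small $\varepsilon>0$ there is an admissible maneuver made of burns and coasts with $\rho(t_f)=0$, $\|\dot\rho(t_f)\|\le\varepsilon$, and

$$S\le2\beta\log_2\ln(1/\varepsilon)+C,\qquad N\le2\log_2\ln(1/\varepsilon)+C$$

There is also an admissible exact docking with infinitely many burns.

*Proof:* A large constant $P$, a small $d_0\le1/3$, and a small $\kappa\in(0,d_0]$ will be chosen in that order. Require $t_f-d_0\ge t_a$ and $Pd_0\le\min\{\alpha,\pi/2-\theta\}/4$. Set

$$d_j=2^{-j}d_0,\qquad \delta_j=Pd_j,\qquad h_j=\tfrac14d_j^2\kappa^{2^j}$$

These numbers satisfy

$$h_j^2=d_j^2h_{j+1},\qquad h_{j+1}\le d_jh_j \tag{16}$$

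Complete $n_0$ to an orthonormal basis $(n_0,\hat e,\hat f)$. For $j\ge1$, define

$$e_j=Q(d_j)\left[\cos(\alpha-3\delta_j)\,n_0+\sin(\alpha-3\delta_j)\,\hat e\right],\qquad f_j=Q(d_j)\hat f$$

$$u_j^\pm=\cos\beta_j\,e_j\pm\sin\beta_j\,f_j,\qquad \cos\beta_j=\frac{\cos(\theta+\delta_j)}{\cos(\alpha-3\delta_j)}$$

Both $u_j^\pm$ make the angle $\theta+\delta_j$ with $n(d_j)$.

Stage $j$ occupies $d_j\le s\le2d_j$. In order of increasing $s$, it applies $a_0u_j^+$ and $a_0u_j^-$ for a time $h_j$ each and then coasts. The two burns are interchanged when $j$ is odd. Their net impulse is $v_je_j$, where $v_j=2a_0h_j\cos\beta_j$. Equation (3) holds if $P\ge\Omega$.

Given $K$, start at $s=0$ with $\rho=0$ and $\rho'=v_{K+1}n(0)$. Coast until $s=d_K$, and then perform stages $K,\dots,1$. We show by induction that $\rho(d_j)$ and $\rho'(d_j)$ are within the angle $\alpha-\delta_j$ of $n(d_j)$, and that

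$$\tfrac14v_{j+1}d_j\le\|\rho(d_j)\|\le2v_{j+1}d_j,\qquad \|\rho'(d_j)\|\le2v_{j+1} \tag{17}$$

The constants in the $O$ terms of this induction are independent of $P$, $d_0$, $\kappa$, $j$, and $K$.

On the first coast, both $\rho/s$ and $\rho'$ equal $v_{K+1}[n(0)+O(s^2)]$. For small $d_0$, this coast stays in the corridor and the claim holds for $j=K$.

Assume the claim for some $j\ge1$. During stage $j$,

$$\rho=z+\zeta f_j+G,\qquad z=\rho(d_j)+(s-d_j)\rho'(d_j)+\xi e_j$$

where $\xi e_j+\zeta f_j$ and $G$ are the double integrals of $\tau$ and $g$ from $d_j$. The function $\xi$ is nonnegative and nondecreasing. Hence $z$ stays within the angle $\alpha-\delta_j$ of $n(d_j)$, and its axial component is nondecreasing. In particular, $\|z(s)\|\ge\cos\alpha\,\max_{[d_j,s]}\|z\|$.

By Eqs. (16) and (17), $|\zeta|\le a_0h_j^2=O(d_j)\|z\|$. Gronwall's inequality then gives $\|G\|=O(d_j^2)\|z\|$ and $\|G'\|=O(d_j)\|z\|$. Thus the directions of $\rho$ and $z$ differ by $O(d_j)$, and the axis also moves by $O(d_j)$. For large $P$, the margin $\delta_j=Pd_j$ absorbs both, and Eq. (2) holds throughout the stage.

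After the burns, $\zeta'=0$ and $\xi=v_j(s-d_j-h_j)$. Since $v_{j+1}=O(d_j)v_j$, the stage ends with

$$\rho(2d_j)=v_jd_j\left[e_j+O(d_j)\right],\qquad \rho'(2d_j)=v_j\left[e_j+O(d_j)\right] \tag{18}$$

For large $P$, both vectors are within the angle $\alpha-3\delta_j+O(d_j)\le\alpha-\delta_{j-1}$ of the axis. For small $d_0$, they also satisfy Eq. (17) with $j-1$ in place of $j$. This completes the induction.

As $K\to\infty$, the controls converge in $L^1$ and $v_{K+1}\to0$. The states therefore converge uniformly on $[0,d_0]$ to those of an exact docking. By Eq. (18), the limiting values of $q$ and $q'=Q^T\rho'+O(\|\rho\|)$ at $s=d_0$ are interior to $\mathcal K$ for large $P$. Their norms and the propellant used by the cascade are $O(\kappa^2)$.

Apply Lemma 4 with $t_1=t_f-d_0$. Choose $\kappa$ so that these norms are below $r$ and this propellant is below $\bar J-J_1$. For all large $K$, and for the limit, the cascade is then joined to the initial state by at most $N_0$ burns.

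Stage $j$ turns the thrust through $2\beta_j=2\beta+O(\delta_j)$. Because the order of the burns alternates, the turn between stages $j+1$ and $j$ is $O(\delta_j)$. These errors are summable, so $S\le2\beta K+C$ and $N\le2K+N_0$. The contact speed is $v_{K+1}\le a_0\exp(-2^{K+1})$. For small $\varepsilon$, the choice $K=\lceil\log_2\ln(1/\varepsilon)\rceil$ makes it at most $a_0\varepsilon^2\le\varepsilon$. ∎

### B. Conical Spiral

The cascade swings the thrust instantaneously between the two burns of a pair. Under a rate limit it is replaced by a steady rotation of the thrust about the axis, with the chaser spiraling along the corridor wall.

*Proposition 4:* Let Assumptions 1 and 2 hold. Fix $t_1\in[t_a,t_f)$ and $\eta>0$, and put $D=t_f-t_1$. For all large $\omega$, there is an admissible maneuver with slew rate at most $\omega$ that is braking on $[t_1,t_f]$ and has terminal error at most $e^{-(\lambda_\theta-\eta)\omega D}$. Its range at $t_1$ is bounded below by a positive constant independent of $\omega$.

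*Proof:* Fix $\theta_1\in(\theta,\pi/2)$, $\kappa\in(0,1)$, and $D_1\in(0,D)$. Set

$$k_1=\frac{\tan\alpha}{\tan\theta_1},\qquad \nu=\frac{\kappa\omega}{\sin\theta_1},\qquad \mu_1=\nu\sqrt{\frac{k_1}{1-k_1}}$$

Take the three fixed parameters so close to $\theta$, $1$, and $D$ that $\mu_1D_1/\omega>(\lambda_\theta-\eta)D$.

Let $H$ be a smooth nondecreasing function with $H(\xi)=1$ for $\xi\le0$ and $H(\xi)=\xi$ for $\xi\ge2$. For a large constant $p$, define

$$\mu(s)=\frac{\mu_1}{H\left(\mu_1(s-D_1)/p\right)},\qquad 0\le s\le D$$

For large $\omega$, we have $\mu_1\ge\mu\ge\mu(D)=p/(D-D_1)$, and $\mu^{(j)}=O(\mu^{j+1}/p)$ for $j=1,2,3$. The constants in the $O$ terms of this proof are independent of $p$, $\omega$, and the amplitude $A\in(0,1]$ introduced next.

Identify the plane normal to $n_0$ with the complex plane. Prescribe $q=xn_0+Y$, where

$$x=A\exp\left(-\int_s^D\mu\,\mathrm ds\right),\qquad Y=\tan\theta_1\,\frac{\mu^2}{\mu^2+\nu^2}\,x\,e^{i\nu s} \tag{19}$$

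and define $\tau$ by Eq. (1) with $\rho=Qq$. Since $\mu\le\mu_1$, we have $|Y|\le x\tan\alpha$, which is Eq. (2).

For $j=1,2,3$,

$$x^{(j)}=\mu^jx\,[1+O(1/p)],\qquad Y^{(j)}=(\mu+i\nu)^jY\,[1+O(1/p)]$$

Put $w=\mu^2x$ and $E=e^{i\nu s}(\mu+i\nu)^2/(\mu^2+\nu^2)$, so that $|E|=1$. Gravity and the rotation of the axes contribute $O(\|q\|+\|q'\|)=O(w/p)$ to $\tau$. They contribute $O(w)=O(\nu w/p)$ to $\tau'$. Therefore

$$Q^T\tau=w\left[n_0+E\tan\theta_1+O(1/p)\right]$$

$$Q^T(\tau'-\mu\tau)=\nu w\left[iE\tan\theta_1+O(1/p)\right]$$

The thrust makes the angle $\theta_1+O(1/p)$ with the axis. Its direction turns at a rate of at most $\|\tau'-\mu\tau\|/\|\tau\|=\kappa\omega[1+O(1/p)]$. Fix $p$ so large that the plume, braking, and rate conditions hold and $w$ is increasing.

The thrust acceleration is now $O(Ap^2)$, uniformly in $\omega$. As $\omega\to\infty$, the value of $(q,q')$ at $s=D$ tends to $(An_0,\;Ap\,n_0/(D-D_1))$. Fix $A$ so small that $\|\tau\|\le a_0$, the propellant used is below $\bar J-J_1$, and Lemma 4 applies to this limit. The lemma joins the spiral to the initial state for all large $\omega$. Once $\omega\ge\pi/t_c$, its coasts are long enough for every required turn.

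The range at $t_1$ is at least $A$. The terminal error is $O(\omega e^{-\mu_1D_1})$, which is below the stated bound for large $\omega$. ∎

Propositions 1–4 together give the main result.

*Proposition 5:* Let Assumptions 1 and 2 hold.

a) Among admissible maneuvers with terminal error at most $\varepsilon$, the infimum of the slew and the least number of burns satisfy, as $\varepsilon\to0$,

$$S^*(\varepsilon)=2\beta\log_2\ln\frac1\varepsilon+O(1),\qquad N^*(\varepsilon)=2\log_2\ln\frac1\varepsilon+O(1) \tag{20}$$

One maneuver attains both laws. They are unchanged if $\rho(t_f)=0$ is required, so that $\varepsilon$ bounds the contact speed.

b) Fix $t_1\in[t_a,t_f)$. Consider admissible maneuvers with slew rate at most $\omega$ that are braking on $[t_1,t_f]$ and have nonzero range at $t_1$. The infimum $\mathcal E(\omega)$ of the ratio of terminal error to this range satisfies

$$\lim_{\omega\to\infty}\frac{-\ln\mathcal E(\omega)}{\omega(t_f-t_1)}=\frac1{\sin\theta}\sqrt{\frac{\tan\alpha}{\tan\theta-\tan\alpha}} \tag{21}$$

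Without the braking condition, the lower and upper limits lie in $[\lambda_\theta,\lambda_\alpha]$.

Two remarks delimit the result.

1) The conclusions fail when $\theta<\alpha$. Choose a unit vector $e$ whose angle with $n_0$ lies strictly between $\theta$ and $\alpha$. For small $A$ and $s$, the arc $q=As^2e$ satisfies the constraints and has a Lipschitz thrust direction. The proof of Lemma 4 does not use $\theta>\alpha$. Under Assumption 2, exact docking is then possible with finite slew.

2) The lower bounds persist when hold points or speed limits are added. They do not apply to a vehicle that fires two canted jets at once, because the resultant of such jets need not satisfy Eq. (3).

## VI. Numerical Illustration

Take $\alpha=10$ deg and $a_0=0.01$ m/s², as in the docking examples of [1], and let $\theta=60$ deg. Then $2\beta=119.0$ deg and $\lambda_\theta=0.389$. Gravity and axis rotation are omitted in this section so that the figures can be checked by hand.

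Table 1 shows a simplified cascade. Its burn pairs are symmetric about the axis, so that each costs a turn of 120 deg. Each pair is followed by a coast of 500 s, and successive lateral shifts have opposite signs. The closing speed falls through approximately $10^{-1}$, $10^{-2}$, $10^{-4}$, and $10^{-8}$ m/s. The last row is far below realistic navigation accuracy and is included only to display the squaring.

**Table 1 Three burn pairs, in flight order**

| Length of each burn, s | Speed removed, m/s | Range after the pair, at least | Lateral shift | Corridor radius, at least |
|---|---|---|---|---|
| 10 | $10^{-1}$ | 5 m | 0.866 m | 0.881 m |
| 1 | $10^{-2}$ | 5 cm | 8.66 mm | 8.81 mm |
| 0.01 | $10^{-4}$ | 5 µm | 0.866 µm | 0.881 µm |

For rate-limited braking, each tenfold reduction asymptotically costs $\ln10/\lambda_\theta$, or about 339 deg of turning. Consider a braking approach from an axial distance of 200 m in 2000 s. At 0.1 deg/s, Eq. (15) excludes every contact speed below 1 cm/s, whatever the thrust level. At 1 deg/s, the bound falls to about $5\times10^{-8}$ m/s and imposes no practical restriction.

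## VII. Conclusions

When the plume cone is wider than the approach corridor, a chaser with one thrust vector cannot come to rest at a freely falling apex with finite slew. A formulation that bounds the turn rate of the thrust direction must therefore allow a terminal tolerance. Under strict feasibility of the relaxed problem, the slew and the number of burns needed to meet that tolerance grow doubly logarithmically, and both have been found up to bounded additive terms. With a rate limit the dependence is exponential, and conical spirals attain the best exponent among braking approaches. Whether intermittent thrust toward the port can improve that exponent is not settled here. Any improvement is at most a factor $\sin\theta/\sin\alpha$.

## Appendix: Proof of Lemma 4

The argument combines rapid switching with Brouwer's fixed-point theorem, a standard device in the theory of relaxed controls [12]. Forward time is used throughout.

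Let $(\rho^*,\tau^*,\sigma^*)$ be the relaxed trajectory of Assumption 2, with thrust parameter $a_1<a_0$, extended by zero to $t_1$. Write $I(t)=\int_0^t\sigma^*\,\mathrm dt$. Choose $\gamma>0$ with $2\gamma\le a_0-a_1$ and $J_1:=I(t_1)+\gamma t_1<\bar J$. Put $\sigma=\sigma^*+\gamma$.

Let $\chi$ be smooth, positive on $(0,t_1]$, and equal to 1 near $t_1$, with $\chi(0)=\dot\chi(0)=0$. For $\xi\in R^6$, let $P_\xi$ be the vector cubic whose value and derivative vanish at $0$ and together equal $\xi$ at $t_1$. Define

$$\rho_\xi=\rho^*+\chi Q\,[q_1+(t_1-t)w_1]+P_\xi,\qquad \tau_\xi=\ddot\rho_\xi-g(t,\rho_\xi)$$

This path starts from the given initial state. Its final state is the one represented by $(q_1,w_1)$, displaced by $\xi$. Since $\|\tau_\xi-\tau^*\|\le C(r+\|\xi\|)$, we can fix $r$ so that, for $\|\xi\|\le r$,

$$\|\tau_\xi\|\le\sigma-\gamma/2,\qquad n^T\tau_\xi\le(\sigma-\gamma/2)\cos\theta \tag{A1}$$

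For $\xi=0$, the path is interior to the corridor on all of $[0,t_1]$. Hence there is $r_1\in(0,r]$ such that all paths with $\|\xi\|\le r_1$ keep a uniform positive distance from its boundary.

Divide $[0,t_1]$ into $j$ equal cells. On a cell, let $\bar\tau$ and $\bar\sigma$ be the means of $\tau_\xi$ and $\sigma$. Let $f$ be a unit vector normal to the axis at the start of the cell. By Eq. (A1), the line through $\bar\tau$ parallel to $f$ meets the sphere of radius $\bar\sigma$ in two points $\tau^\pm$. These satisfy $\bar\tau=c^+\tau^++c^-\tau^-$ with $c^\pm>0$ and $c^++c^-=1$. The points and the weights depend continuously on $\xi$.

Apply $\tau^\pm$ for the fractions $(1-1/j)c^\pm$ of the cell, and follow each burn by a coast for the fraction $1/(2j)$. Uniformly in $t$ and $\xi$, the integrals of this control and of its norm differ from those of $\tau_\xi$ and $\sigma$ by $O(1/j)$. By Gronwall's inequality, the states also differ by $O(1/j)$. Furthermore, $J(t_1)\le J_1$, and on each cell

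$$n^T\tau^\pm\le(\bar\sigma-\gamma/2)\cos\theta+O(1/j)$$

$$\|\tau^\pm\|=\bar\sigma\le a_1e^{I(t)/v_{\rm ex}}+\gamma+O(1/j)\le a_0e^{J(t)/v_{\rm ex}}-\gamma+O(1/j)$$

Equations (2)–(4) therefore hold for large $j$.

The final state differs from that of $\rho_\xi$ by a continuous function $e(\xi)=O(1/j)$. Fix $j$ so large that also $\|e\|\le r_1/2$. For any $\xi_0$ with $\|\xi_0\|\le r_1/2$, the map $\xi\mapsto\xi_0-e(\xi)$ sends the closed ball of radius $r_1$ into itself and so has a fixed point. The corresponding maneuver has final displacement exactly $\xi_0$. The lemma follows with $N_0=2j$ and $t_c=t_1/(2j^2)$. ∎
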